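# A sharp lower bound on the sustained turning radius of ships with linear hull forces, and its consequences for convex speed trajectory generation

Claude

*Autonomous unpublished manuscript*

## Abstract

A rudder behind a propeller gains authority when the ship accelerates, so the speed trajectory determines which paths the ship can follow. This paper finds how tightly a ship can keep turning when its rudder and ahead thrust may vary arbitrarily. We use the linear hull forces and the slipstream rudder model of Ritari, Katzenburg, Oliveira and Tammi. The ship is assumed to be course stable, with the usual ordering of the Nomoto constants, resistance at most quadratic in speed, and yaw transients that decay faster than the coasting speed.

We prove a closed-form lower bound on the long-run mean turning radius of every motion with bounded speed. For exactly quadratic resistance the bound is sharp, and one explicit inequality decides whether the steady turning circle attains it. When it does not, alternating acceleration and coasting approaches the bound. The unavoidable shortfall is then of order $1/\ln R$, where $R$ is the ratio of highest to lowest speed.

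Two limits of the convex planner of Ritari et al. follow. Its drag relaxation can accept turns that are tighter than the ship can sustain by an arbitrarily large factor. Without that relaxation, its dynamics can underestimate the sustainable curvature by an arbitrarily large factor.

## 1. Introduction

**Planning in confined waters.** Autonomous short sea vessels must decide onboard whether a proposed route can be sailed, and at what cost. In a common architecture, one layer proposes geometric paths and a second computes a speed trajectory and power split for each. The second layer must reject the paths that the vessel cannot follow, and should accept the others.

**Steering with the propeller.** A car can recover grip in a bend by slowing down. A ship gains nothing from a uniformly lower speed, because its inertial, hull and rudder forces all scale with the square of speed. A *change* of speed does help. A burst of thrust strengthens the slipstream over the rudder before the hull gathers way, which is the ship handler's kick ahead. However, the added speed must later be shed with a weakened rudder. It is not evident whether a full cycle gains anything.

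**Convex trajectory generation.** Ritari et al. [1] include the slipstream effect in a convex program for speed planning and energy management of hybrid ships. Their planner can therefore use thrust to steer. We ask how far this can be taken by any planner, convex or otherwise.

**Contribution.** Under Assumptions A1–A3 of Section 3.2, the total turning of any motion is bounded by an affine function of the distance sailed and the logarithm of the speed gained (Proposition 1). This gives a closed-form limit on sustained curvature and a criterion for optimality of the steady turn (Proposition 2).

The limit is sharp for quadratic resistance, where we also find the order of the loss caused by a finite speed range (Proposition 3). With drift-dependent resistance it remains asymptotically sharp for small rudder limits (Proposition 5). Proposition 4 and Section 6 compare it with the planner of [1].

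## 2. Related work

### 2.1 Convex speed planning

Squared speed as a function of the path coordinate is the standard variable for convex planning along a fixed path [2, 3]. Exactness of the associated relaxations has been established for several longitudinal models of trains and road vehicles [4–6], in which traction does not supply steering force.

The closest work is [1]. Its exactness proposition concerns the propeller, inverse speed and energy balance inequalities. The hull and rudder drag equations are relaxed as well, and that proposition does not cover them.

### 2.2 Maneuvering models

The linear sway–yaw equations and their transfer function are due to Davidson and Schiff [7] and Nomoto et al. [8]. Accelerating and coasting turns are familiar in naval architecture [9]. Geometric planners usually prescribe a minimum radius, following Dubins [10], while optimization-based planners treat the propeller–rudder interaction numerically [11]. We know of no earlier sharp bound on turning that holds for all thrust histories.

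### 2.3 Periodic optimal control

Periodic operation can outperform steady operation, as Gilbert [12] showed for vehicle fuel economy. Two classical ways to find an improvement are slow switching between steady regimes and a second-variation test in the frequency domain [13]. Neither bounds the possible improvement from above. Such bounds come from storage functions [14, 15].

Our attaining motions use slow switching, and our bound uses a storage function. The new step is its explicit construction for the coupled surge, sway and yaw equations.

## 3. Minimum turning radius optimal control problem

### 3.1 Vessel dynamics and hydrodynamic forces

**Dynamics.** Let $v>0$ be the surge speed, $w$ the sway speed directed out of a positive turn, $\theta$ the heading and $r=\dot\theta$. For a symmetric hull at small drift angle $w/v$, the drift and damping forces of [1] are $F_H=c_Hvw$ and $F_P=c_Pvr$. In still water, the equations of motion in the vessel frame are

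$$
\begin{aligned}
m\dot v&=T_p-X-D_R,\\
m\dot w&=mvr-F_H-F_P+F_R,\\
I\dot r&=L_HF_H-L_PF_P+L_RF_R .
\end{aligned}\tag{1}
$$

Here $T_p$ is the thrust, and the resistance $X=F_D+mwr$ collects the hull drag and the inertial coupling. All constants are positive, and $m>c_P$.

**Rudder.** The rudder lift and drag are

$$
F_R=\delta\Phi,\qquad D_R=\varepsilon\delta^2\Phi,\qquad \Phi=\alpha v^2+\gamma T_p, \tag{2}
$$

where $\delta$ is the normalized rudder setting. The coefficients are given in Appendix A.

**Controls.** A *motion* is a locally absolutely continuous solution with $v>0$, $|\delta|\le1$ and $T_p\ge0$. No power or rate limits are imposed, so our bounds on turning also hold when such limits are present.

### 3.2 Formulation in the spatial domain

Let $s=\int v\,dt$, and let a prime denote $d/ds$. Then $\theta'=r/v$. The *sustained curvature* of a motion on $0\le s<\infty$ is

$$
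\limsup_{S\to\infty}\frac1S\int_0^S|\theta'|\,ds ,
$$

and its reciprocal is the sustained turning radius.

**Steering modes.** In the spatial domain, the last two equations of (1) form a linear system with constant coefficients and input $F_R/v$. The transfer function to $r$ is

$$
H(u)=\frac{L_Rmu+(L_R+L_H)c_H}{(mu+c_H)(Iu+L_Pc_P)-L_Hc_H(m-c_P)}
=\frac{h_1}{u+a_1}+\frac{h_2}{u+a_2}. \tag{3}
$$

Diagonalizing the system gives

$$
r=r_1+r_2,\qquad r_i'=-a_ir_i+h_iF_R/v. \tag{4}
$$

**Assumptions.** For a resistance coefficient $c_D>0$, define

$$
G=\frac{\gamma m}{1-\varepsilon\gamma},\qquad
\mu=\frac{c_D+\alpha/\gamma}{m},\qquad
c=\frac{c_D+\varepsilon\alpha}{m}=\mu-\frac{\alpha}{G}.
$$

- **A1.** $X\le c_Dv^2$ along the motion, and $\varepsilon\gamma<1$.
- **A2.** $0<a_1<a_2$, $h_1>0$ and $h_2\ge0$.
- **A3.** $c<a_1$.

The condition $\varepsilon\gamma<1$ means that extra thrust exceeds the extra rudder drag it causes. In Nomoto's notation,

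$$
H(u)=\frac{K(1+T_3u)}{(1+T_1u)(1+T_2u)},\qquad T_1=1/a_1,\quad T_2=1/a_2,
$$

A2 reads $K>0$ and $0<T_2\le T_3<T_1$. A3 says that yaw transients decay faster than the speed of the coasting ship.

**Elimination of the controls.** Multiplying the surge equation by $\gamma$ and using (2) gives

$$
(1-\varepsilon\gamma\delta^2)\Phi=\gamma mvv'+\alpha v^2+\gamma X .
$$

Under A1, therefore, $\Phi\le Gv(v'+\mu v)$. Since $|F_R|\le\Phi$ and $\alpha v^2\le\Phi$,

$$
|F_R|/v\le G(v'+\mu v),\qquad v'\ge-cv. \tag{5}
$$

Conversely, suppose $X=c_Dv^2$. Every positive speed profile with $v'\ge-cv$ is then realized by $\delta=1$ and

$$
T_p=\frac{mvv'+X+\varepsilon\alpha v^2}{1-\varepsilon\gamma}\ge0, \tag{6}
$$

and the first inequality in (5) becomes an equality.

**Accelerating and coasting turns.** For this control and $v=v(0)e^{us}$ with $u\ge-c$, the curvature $r/v$ tends to

$$
\kappa(u)=G(u+\mu)H(u)=\kappa_\infty+\frac{g_1}{u+a_1}+\frac{g_2}{u+a_2}, \tag{7}
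$$

where $\kappa_\infty=G(h_1+h_2)$ and $g_i=Gh_i(\mu-a_i)$. The values $\kappa(0)$, $\kappa(-c)$ and $\kappa_\infty$ describe the steady turn, the coasting turn and a hard kick. The function $\kappa$ is positive on $[-c,\infty)$. By A2,

$$
g_1\le0\quad\Longrightarrow\quad g_2\le0. \tag{8}
$$

### 3.3 Bound on the total turning

A general motion need not be close to any of these special turns. They nevertheless bound it.

**Proposition 1.** *Assume A1–A3, and let $\kappa(u)\le A+Bu$ for all $u\ge-c$. Then every motion satisfies, for all $S$,*

$$
\int_0^S|\theta'|\,ds\le AS+B\ln\frac{v(S)}{v(0)}+C. \tag{9}
$$

*The constant $C$ depends only on the vessel, on $B$, and on the initial values of $w/v$ and $r/v$.*

*Proof.* Since $\kappa>0$, we have $B\ge0$. Write $\kappa=\kappa_\infty+N/P$, where

$$
P(u)=(u+a_1)(u+a_2),\qquad N(u)=g_1(u+a_2)+g_2(u+a_1).
$$

**Filtered speed.** Let $z$ solve

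$$
z''+(a_1+a_2)z'+a_1a_2z=v,\qquad z(0)=\frac{v(0)}{a_1a_2},\quad z'(0)=0.
$$

Put $y_1=z'+a_2z$ and $y_2=z'+a_1z$. Then $y_i'+a_iy_i=v$ and $y_i(0)=v(0)/a_i$.

A function $f$ with $f(0)>0$ and $f'+af\ge0$ stays positive. Apply this fact, in order, to:

1. $y_1$ and $y_2$;
2. $z$, for which $z'+a_1z=y_2$;
3. $n_i=v-(a_i-c)y_i$, for which $n_i'+a_in_i=v'+cv\ge0$;
4. $f=z'+cz$, for which $f'+a_1f=n_2$.

With $x=z'/z$, we obtain

$$
0<y_i\le\frac{v}{a_i-c},\qquad x\ge-c,\qquad 0<z\le\frac{y_2}{a_1-c}\le\frac{v}{P(-c)}. \tag{10}
$$

The definitions also give

$$
v=z\,(P(x)+x'),\qquad y_2=z\,(x+a_1),\qquad g_1y_1+g_2y_2=zN(x).
$$

**Comparison with full rudder.** The function $\bar r_i=Gh_iv+g_iy_i$ satisfies

$$
\bar r_i'+a_i\bar r_i=Gh_i(v'+\mu v),\qquad \bar r_i(0)=Gh_i\mu v(0)/a_i\ge0.
$$

By (4) and (5),

$$
|r_i|\le Gh_iv+g_iy_i+|r_i(0)|e^{-a_is}. \tag{11}
$$

Since $v(s)\ge v(0)e^{-cs}$, it follows that

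$$
|\theta'|\le\kappa_\infty+\frac{zN(x)}{v}+E(s),\qquad
E(s)=\sum_{i=1}^2\frac{|r_i(0)|}{v(0)}e^{-(a_i-c)s}.
$$

The function $E$ is integrable by A3. We bound the middle term according to the sign of $N(x)$.

**Points with $N(x)\le0$.** Both $P(x)$ and $P(x)+x'$ are positive. Convexity of the reciprocal gives $1/(P+x')\ge1/P-x'/P^2$. Hence

$$
\frac{zN(x)}{v}=\frac{N(x)}{P(x)+x'}\le\frac{N(x)}{P(x)}-\frac{N(x)}{P(x)^2}\,x'.
$$

**Points with $N(x)>0$.** By (10),

$$
\frac{zN(x)}{v}=\frac{y_2}{v}\,\frac{N(x)}{x+a_1}\le\frac{N(x)}{(a_2-c)(x+a_1)}.
$$

In this case (8) forces $g_1>0$. Therefore

$$
\frac{N(x)}{x+a_1}=g_1+g_2+\frac{g_1(a_2-a_1)}{x+a_1}
$$

is strictly decreasing in $x$. The preceding bound is thus at most $N(-c)/P(-c)$, with strict inequality when $x>-c$.

**Storage function.** On $[-c,\infty)$ define

$$
V(x)=\int_0^x\frac{\max\{-N(t),0\}}{P(t)^2}\,dt,\qquad
\hat\kappa(x)=
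\begin{cases}
\kappa(x),&N(x)\le0,\\[2pt]
\kappa_\infty+\dfrac{N(x)}{(a_2-c)(x+a_1)},&N(x)>0.
\end{cases}
$$

The function $V$ is bounded, and $\hat\kappa$ is continuous. The two cases combine to

$$
|\theta'|\le\hat\kappa(x)+\frac{d}{ds}V(x)+E(s). \tag{12}
$$

Moreover, $\hat\kappa(x)\le A+Bx$. Where $N(x)\le0$, this is the hypothesis. Elsewhere it follows from

$$
\hat\kappa(x)\le\kappa(-c)\le A-Bc\le A+Bx.
$$

Finally, (10) gives

$$
\int_0^Sx\,ds=\ln\frac{z(S)}{z(0)}\le\ln\frac{v(S)}{v(0)}+\ln\frac{P(0)}{P(-c)}.
$$

Integrating (12) proves (9), with

$$
C=B\ln\frac{P(0)}{P(-c)}+\sup V+\int_0^\infty E\,ds.\qquad\square
$$

**Remark 1.** The track of the center of gravity has length at least $S$, and its direction differs from the heading by less than $\pi/2$. Hence (9) also bounds the net change of course along a path in terms of its length, with $C$ replaced by $C+\pi$.

### 3.4 Optimality conditions for the steady turn

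Suppose that the ship coasts and then regains its speed at the rate $v'/v=u$. The two legs have lengths in the ratio $u:c$. Ignoring transients suggests the value

$$
\kappa^*=\sup_{u\ge0}\frac{u\,\kappa(-c)+c\,\kappa(u)}{u+c}. \tag{13}
$$

Put $t_+=\max\{t,0\}$, and define

$$
e_i=\frac{g_i}{a_i-c},\qquad \Delta=\frac{e_1}{a_1^2}+\frac{e_2}{a_2^2}.
$$

**Proposition 2.** *Assume A1–A3. There is a $B\ge0$ such that (9) holds with $A=\kappa^*$. In particular, every motion with bounded speed has sustained turning radius at least $1/\kappa^*$.*

*If $\Delta\le0$, then $\kappa^*=\kappa(0)$. If $\Delta>0$, then*

$$
\kappa^*=\kappa(-c)+\frac{c}{a_2-a_1}\Big(\sqrt{(-e_2)_+}-\sqrt{e_1}\Big)_+^2>\kappa(0). \tag{14}
$$

*Proof.* By Proposition 1, it suffices to find a line that lies above $\kappa$ and takes the value $\kappa^*$ at zero.

**Case $\Delta\le0$.** From (7),

$$
\kappa(u)-\kappa(0)-u\frac{d\kappa}{du}(0)=u^2\sum_{i=1}^2\frac{g_i}{a_i^2(u+a_i)}.
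$$

If $g_1\le0$, the sum is nonpositive by (8). If $g_1>0$, the sum multiplied by $u+a_2$ is decreasing in $u$, and it equals $(a_2-c)\Delta\le0$ at $u=-c$. In both cases the tangent at zero lies above $\kappa$. Every term in (13) is consequently at most $\kappa(0)$, and $u=0$ gives equality.

**Case $\Delta>0$.** Now $e_1>0$ by (8). The slope of the chord from $-c$ to $u$ is

$$
\varphi(u)=\frac{\kappa(u)-\kappa(-c)}{u+c}=-\frac{e_1}{u+a_1}-\frac{e_2}{u+a_2}.
$$

With $B=\sup_{u\ge0}\varphi(u)$, equation (13) reads $\kappa^*=\kappa(-c)+cB$. The expression

$$
(u+a_2)^2\frac{d\varphi}{du}=e_1\Big(\frac{u+a_2}{u+a_1}\Big)^2+e_2
$$

is strictly decreasing in $u$ and equals $a_2^2\Delta>0$ at zero. Thus $B>\varphi(0)$, which gives $\kappa^*>\kappa(0)$. Also, $\varphi$ increases on $(-c,0]$, so $\varphi\le B$ on all of $(-c,\infty)$. This says that $\kappa(u)\le\kappa^*+Bu$.

If $e_1+e_2\ge0$, then $\varphi$ increases to its limit zero, and $B=0$. Otherwise the maximum occurs where $(u+a_2)/(u+a_1)=\sqrt{-e_2/e_1}$. Substitution gives

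$$
B=\frac{(\sqrt{-e_2}-\sqrt{e_1})^2}{a_2-a_1}.\qquad\square
$$

**Remark 2.** The residues in (3) are

$$
h_1=\frac{K(T_1-T_3)}{T_1(T_1-T_2)},\qquad h_2=\frac{K(T_3-T_2)}{T_2(T_1-T_2)}.
$$

The condition $\Delta\le0$ is therefore

$$
T_1(T_1-T_3)\frac{\mu T_1-1}{1-cT_1}\le T_2(T_3-T_2)\frac{1-\mu T_2}{1-cT_2}. \tag{15}
$$

It holds whenever $\mu T_1\le1$. For such a ship with quadratic resistance, no sequence of kicks at bounded speed beats the steady circle in the long run, however effective each kick is.

### 3.5 Sharpness and limited speed range

Let $\kappa_R$ be the supremum of the sustained curvature over motions whose speed stays in some interval $[v_0,Rv_0]$.

**Proposition 3.** *Assume A1–A3 and $X=c_Dv^2$. If $\Delta\le0$, then $\kappa_R=\kappa^*=\kappa(0)$ for every $R\ge1$. If $\Delta>0$, there are constants $C_1,C_2>0$, depending only on the vessel, such that*

$$
\kappa^*-\frac{C_1}{\ln R}\le\kappa_R\le\kappa^*-\frac{C_2}{\ln R}\qquad(R\ge2).
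$$

*Proof.* If $\Delta\le0$, constant speed and full rudder attain the bound of Proposition 2. Suppose that $\Delta>0$.

**Acceleration and coasting.** Fix $u_1>0$, start with $w=r=0$, and hold $\delta=1$. Using (6), alternate between $v'/v=-c$ over a distance $(\ln R)/c$ and $v'/v=u_1$ over a distance $(\ln R)/u_1$. The speed is periodic with ratio $R$.

On a leg with $v'/v=u$, the quantity $k_i=r_i/v$ obeys

$$
k_i'=-(u+a_i)\big(k_i-\kappa_i(u)\big),\qquad \kappa_i(u)=Gh_i\frac{u+\mu}{u+a_i}.
$$

Choose $M$ such that $0\le\kappa_i(u)\le M$ for both $i$ and all $u\ge-c$. Then $0\le k_i\le M$ throughout the motion. Integrating the equation over a leg gives

$$
\Big|\int\big(k_i-\kappa_i(u)\big)\,ds\Big|\le\frac{M}{a_1-c}.
$$

There are two modes and two legs per period, and the period is at least $(\ln R)/c$. The mean of $\theta'$ is therefore at least

$$
\frac{u_1\kappa(-c)+c\,\kappa(u_1)}{u_1+c}-\frac{4Mc}{(a_1-c)\ln R}.
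$$

Taking the supremum over $u_1$ proves the left inequality.

**Unavoidable loss.** Take $B$ from Proposition 2 and put

$$
d(x)=\kappa^*+Bx-\hat\kappa(x)\ge0.
$$

We have $d(0)>0$, because either $\hat\kappa(0)=\kappa(0)<\kappa^*$ or $\hat\kappa(0)<\kappa(-c)\le\kappa^*$. Choose $0<\eta<c/2$ and $d_0>0$ such that $d\ge d_0$ on $[-2\eta,2\eta]$.

Consider any motion with $v\in[v_0,Rv_0]$. The equations for $y_2$ and $z$ keep $a_2y_2$ and $a_1a_2z$ in the same interval. Hence $|\int x\,ds|\le\ln R$ over every interval. By the mean value theorem, every interval of length $(\ln R)/\eta$ contains a point with $|x|\le\eta$.

Every interval of length $1+2(\ln R)/\eta$ thus contains two such points at least a unit distance apart. Between them, at least one of the following occurs:

- $|x|\le2\eta$ throughout;
- $x$ descends from $2\eta$ to $\eta$;
- $x$ descends from $-\eta$ to $-2\eta$.

On $[-2\eta,2\eta]$ we have $x'>-P(x)\ge-P(2\eta)$, so either descent takes a distance of at least $\eta/P(2\eta)$. Each interval of the stated length therefore contributes at least $d_0\min\{1,\eta/P(2\eta)\}$ to $\int d(x)\,ds$. Averaging (12) yields

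$$
\kappa_R\le\kappa^*-\frac{d_0\min\{1,\eta/P(2\eta)\}}{1+2(\ln R)/\eta},
$$

which proves the right inequality for $R\ge2$. $\square$

**Remark 3.** Small oscillations do not reveal the threshold (15). Suppose that $g_1>0$ and

$$
\Big(\frac{a_2}{a_1}\Big)^3<-\frac{g_2}{g_1}<\Big(\frac{a_2}{a_1}\Big)^2\frac{a_2-c}{a_1-c}.
$$

The right inequality gives $\Delta>0$, so large speed cycles beat the steady turn. The left inequality gives $N(0)<0$ and makes $\kappa$ strictly concave near zero. Hence $\hat\kappa=\kappa$ lies below its tangent there.

Since $x+a_1=y_2/z\in[a_1/R,a_1R]$, the variable $x$ stays in that neighborhood when $R$ is close to one. Averaging (12) then gives $\kappa_R=\kappa(0)$.

## 4. Consequences for fixed path trajectory generation

**Planning model.** The planner of [1] identifies the heading with the path tangent and treats $F_H$ as a variable subject to $|F_H|\le\bar Fv^2$. This amounts to deleting $m\dot w$ and $mwr$ from (1). Eliminating $F_H$ leaves

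$$
r'+ar=h\,\frac{F_R}{v},\qquad a=\frac{L_Pc_P-L_H(m-c_P)}{I},\qquad h=\frac{L_H+L_R}{I}. \tag{16}
$$

Under A2, $a>0$ and $h/a=H(0)$.

With constant frictional and residual resistance coefficients, the drift limit gives $F_D\le c_Dv^2$ for the value of $c_D$ in Appendix A. The convex program replaces the equations for $F_D$ and $D_R$ by lower bounds. It can then apply thrust against drag that does not exist, and use the resulting slipstream to steer.

Define

$$
\kappa_{\mathrm{drift}}=\frac{\bar F(L_R+L_H)}{L_Pc_P+L_R(m-c_P)}.
$$

**Proposition 4.** *Assume A2, $\varepsilon\gamma<1$, constant resistance coefficients, and an available converter rating above the hotel load. Let the path be a circular arc of any positive length, with curvature $k$ satisfying $\kappa(0)<k\le\kappa_{\mathrm{drift}}$. Set the initial, final and reference speeds equal to $v_0$.*

*For all sufficiently small $v_0$, the convex program of [1] is feasible. The same problem with the drag equations enforced is infeasible.*

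*Proof.* **Relaxed problem.** Hold $v=v_0$. The sway and yaw equations are satisfied by

$$
F_R=\frac{kv_0^2}{H(0)},\qquad F_H=(m-c_P)kv_0^2+F_R=\frac{k}{\kappa_{\mathrm{drift}}}\bar Fv_0^2,
$$

so the drift limit holds. Set $T_p=\tau v_0^2$, give $D_R$ its physical value $\varepsilon F_R^2/\Phi$, and set $F_D=T_p-D_R$. For sufficiently large $\tau$, independent of $v_0$, both the rudder limit and the lower bound on $F_D$ hold.

The shaft speed, torque and power are proportional to $v_0$, $v_0^2$ and $v_0^3$. The linearized power limits are exact at the reference speed. All machinery constraints therefore hold for small $v_0$ with the battery idle.

**Drag equations enforced.** The first inequality of (5) now holds, and its derivation does not use the sign of the thrust. With $r=kv$, equation (16) gives

$$
k(v'+av)\le Gh(v'+\mu v).
$$

Integrate over the arc. The terms in $v'$ vanish because the end speeds agree. This leaves $k\le Gh\mu/a=\kappa(0)$, a contradiction. $\square$

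**Size of the gap.** Under A1–A3, if also $k>\kappa^*$, Remark 1 shows that the full dynamics (1) cannot follow a sufficiently long arc from a given initial state with equal end speeds. As the rudder limit tends to zero, $\kappa^*$ tends to zero while $\kappa_{\mathrm{drift}}$ is unchanged. The ratio of accepted to sustainable curvature is therefore unbounded.

**Linear constraints that restore the bound.** With $b=v^2$, the inequalities (5) become

$$
|F_R|\le G\Big(\frac{b'}2+\mu b\Big),\qquad b'\ge-2cb.
$$

They are linear and exclude no solution of the unrelaxed problem with ahead thrust. The proof of Proposition 1 uses only these inequalities and (4), and (16) is the case $a_1=a$, $h_1=h$, $h_2=0$ of (4).

Thus, if $c<a$, adding these constraints makes the convex program obey (9) for the planning model. By Proposition 2, the limit for that model is $\kappa(0)$ whenever $\mu\le a$.

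## 5. Validation for drift-dependent resistance

Proposition 3 assumes exactly quadratic resistance. Retaining the induced drag of [1] and the coupling $mwr$ gives

$$
X=c_0v^2+Q(w,r),
$$

where $Q$ is a quadratic form. The coefficients $\alpha$, $\gamma$ and $\varepsilon$ are proportional to $\lambda=\sin\omega_{\max}$, where $\omega_{\max}$ is the rudder limit.

**Proposition 5.** *Assume A2 and $0<c_0/m<a_1$. Consider motions with bounded speed that start with $w=r=0$. As $\lambda\to0$, their drift angles are uniformly $O(\lambda)$, and the supremum of their sustained curvatures is $(1+O(\lambda^2))\kappa^*$. Here $\kappa^*$ is computed with $c_D=c_0$.*

*Proof.* Fix $\eta>0$ with $(c_0+\eta)/m<a_1$. For small $\lambda$, A1–A3 hold with $c_D=c_0+\eta$ as long as $|Q|\le\eta v^2$. On that interval, (10) and (11) give

$$
|r_i|/v\le Gh_i+\frac{|g_i|}{a_i-c}=O(\lambda).
$$

Since $L_Hc_H\ne0$, both eigenvectors of the steering system have a nonzero yaw component. Thus $w$ is a fixed linear combination of $r_1$ and $r_2$. It follows that $w/v=O(\lambda)$ and $|Q|\le M\lambda^2v^2$, with $M>0$ independent of the motion. When $M\lambda^2<\eta$, continuity extends these estimates to the whole motion.

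Proposition 2 with $c_D=c_0+M\lambda^2$ now gives an upper bound.

For a lower bound, follow the speed profiles of Proposition 3 designed for $c_D=c_0-2M\lambda^2$, using the actual $X$ in (6). The estimates above keep the thrust strictly positive and the state bounded, so the motion exists for all $s$. Its rudder force is at least that of the design motion. Since $h_i\ge0$, so is its yaw rate. Letting $R\to\infty$ gives the value of $\kappa^*$ for this smaller $c_D$.

The expression in (13), divided by $G$, is locally Lipschitz in $(\mu,c)$, uniformly in $u\ge0$. Also $\kappa^*/G\ge\mu H(0)>0$. Both bounds therefore differ from the stated $\kappa^*$ by a relative amount $O(\lambda^2)$. $\square$

## 6. Numerical examples

Consider an illustrative vessel with $X=c_Dv^2$. In units of vessel mass and length, let

$$
m=c_H=1,\quad I=0.1,\quad c_P=L_R=0.5,\quad L_H=0.32,\quad L_P=0.44.
$$

Then

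$$
H(u)=\frac{5u+8.2}{(u+0.2)(u+3)},\qquad h_1=\frac{18}{7},\qquad h_2=\frac{17}{7},\qquad \kappa_\infty=5G.
$$

Any pair $0<c<\mu$ is obtained by a choice of resistance and rudder coefficients. The table evaluates Proposition 2.

| $\mu$ | $c$ | $\kappa(0)/G$ | $\kappa^*/G$ | $\kappa^*/\kappa(0)$ |
|---|---|---|---|---|
| 0.15 | 0.10 | 2.05 | 2.05 | 1.00 |
| 0.25 | 0.10 | 3.42 | 3.99 | 1.17 |
| 0.30 | 0.10 | 4.10 | 5.31 | 1.30 |
| 0.30 | 0.15 | 4.10 | 7.84 | 1.91 |
| 0.30 | 0.19 | 4.10 | 28.38 | 6.92 |

In the first row, a hard kick more than doubles the curvature temporarily, yet no sustained gain is possible. In the other rows, speed cycles beat the steady circle. By Proposition 3, a finite speed range delivers only part of the listed gain.

The planning model (16) has $a=0.6>\mu$ in every row, so with its drag equations enforced its limit is $\kappa(0)$. For $\mu=0.3$ and $c\uparrow0.2$, the true limit satisfies

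$$
\frac{\kappa^*}{\kappa(0)}\ge\frac{(0.3-c)(8.2-5c)}{4.1\,(0.2-c)(3-c)}\longrightarrow\infty.
$$

Identifying the heading with the path tangent can therefore lose an arbitrarily large factor. By Proposition 5, any such factor can occur at arbitrarily small drift angles.

## 7. Conclusion

Under A1–A3, no control of rudder and ahead thrust at bounded speed sustains a turning radius below $1/\kappa^*$. For quadratic resistance this value is the exact infimum, and the steady circle attains it precisely when (15) holds.

The bound shows how far the planner of [1] can be improved in the turns it admits. Its relaxed form accepts turns that the ship cannot sustain, and two linear constraints restore the turning bound of its own dynamics. Those dynamics in turn miss gains that come from the slow sway–yaw mode.

The results do not cover nonlinear hull damping, astern thrust or bow thrusters. When (15) fails, we have determined the order of the loss for a finite speed range, but not its exact value.

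## Appendix A. Force coefficients

We use the rudder lift and drag in the form first derived in [1], before their conversion to standard-form constraints. In the notation of that paper, with $\bar C_K=C_K(\omega_{\max})$,

$$
\alpha=\frac{\rho_{\mathrm{sw}}}{2}\bar C_KA_Rk_{\mathrm{tm}}^2(1-f_w)^2,\qquad
\gamma=\frac{4\bar C_KA_Rk_{\mathrm{tm}}^2}{\pi D_p^2},\qquad
\varepsilon=\frac{1.1\,\bar C_K}{\pi\Lambda},
$$

and $\delta=\sin\omega/\sin\omega_{\max}$. The constants $m$ and $I$ include added inertia.

Writing $S_L$ for the area of the hull's lifting surface,

$$
c_H=\frac{\rho_{\mathrm{sw}}}{2}S_La_{L,1},\qquad c_P=x_Tm_a(x_T),\qquad \bar F=\frac{\rho_{\mathrm{sw}}}{2}S_LC_{L,\max}.
$$

The resistance coefficients used in Sections 4 and 5 are

$$
c_0=\frac{\rho_{\mathrm{sw}}}{2}A_s(C_F+C_R),\qquad
c_D=c_0+\frac{\rho_{\mathrm{sw}}A_sC_{L,\max}^2}{2\pi\Omega}.
$$
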